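# THE AVERAGE NUMBER OF NEIGHBORS OF AN INTEGER PROGRAM IN GENERAL POSITION: A THRESHOLD AT 2n ROWS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We average the number of Scarf neighbors of a technology with $n$ activities and $m+1$ rows. The average is taken over primitive integer lattices of determinant at most $H$ whose spans lie in a fixed compact set of subspaces on which the rows are in general position. With the dimensions fixed, the mean is bounded if $m+1<2n$. If $m+1\ge 2n$ it is asymptotic to an explicit positive multiple of $\log H$. We deduce thresholds for minimal test sets and for minimal generating sets of toric ideals. We also show that, for $n\ge3$, $m+1\ge 2n+2$ and suitable sets of subspaces, the mean number of primitive sets grows at least like a power of $H$.

## TABLE OF CONTENTS

- I. Introduction
- II. Technologies, Neighbors and the Main Theorem
- III. Some Remarks on Lattices and Convex Bodies
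- IV. The Neighbors of a Lattice with Widely Separated Layers
- V. The Number of Rows Required for a Link
- VI. The Enumeration of the Layers
- VII. The Application to Test Sets and Toric Ideals
- VIII. The Average Number of Primitive Sets
- Bibliography

## I. Introduction

When activities are indivisible, prices can no longer certify that a production plan is optimal. The substitute proposed in [Scarf, 1979] is a comparison of the plan with a finite list of neighbors. The list depends on the technology alone, and no shorter list will serve for all right hand sides. Its length is therefore a natural measure of the difficulty caused by the indivisibilities.

For two activities Scarf found a sharp division. A matrix with three rows, one of them the objective, has six neighbors. With a fourth row there appear chains of quadrilaterals, made up of *links* whose vertices lie on two parallel lines. The number of neighbors can then be exponential in the length of the data.

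In the worst case this division disappears with the third activity. A $4\times3$ matrix may already have arbitrarily many neighbors [Scarf, 1985], [Shallcross, 1992]. We shall ask whether the division survives *on average* and, if so, where it falls. When $n=2$ the number three is both $n+1$ and $2n-1$, so the plane does not tell us which to expect.

The answer is $2n-1$. For technologies in general position, enumerated by determinant as in Section II, the mean number of neighbors is bounded if there are fewer than $2n$ rows. With $2n$ rows or more it grows like the logarithm of the determinant, and we shall find the constant. In both cases the mean is at most linear in the length of the data.

The reason is geometrical. A lattice can have many neighbors only if it lies in widely separated parallel hyperplanes. Consider a segment joining two adjacent hyperplanes, and the smallest constraint set containing it. For a positive fraction of such segments to be neighbors, this set must typically touch each of the two hyperplanes at a vertex. Each vertex uses $n$ rows, and no row serves both. The resulting family of neighbors is the $n$-dimensional form of a link. We shall see that all other neighbors together have bounded mean.

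Earlier work on neighbors in fixed dimension has been concerned with describing them compactly, as in [Shallcross, 1992] and [Barvinok, Woods, 2003]. The closest average results known to us concern other quantities.

- In the plane, the mean sum of the partial quotients of a rational number was found in [Yao, Knuth, 1975].
- The limit law of the Frobenius number is due to [Marklof, 2010].
- Uniform tail bounds for the Frobenius number were obtained from Schmidt's enumeration of sublattices in [Aliev, Henk, 2009] and [Strömbergsson, 2012].

We borrow that use of Schmidt's work. From [Strömbergsson, 2011, 2012] we take the method of studying a large lattice-free body through its sections by lattice hyperplanes and then integrating over their direction. Tail bounds of that kind control the number of lattice points close enough to be neighbors. Its mean is of logarithmic order for every number of rows, so it does not reveal the threshold.

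## II. Technologies, Neighbors and the Main Theorem

Let us fix integers $N>n\ge2$, write $d=N-n$, and fix a real matrix $C$ with $N$ columns and rows $c_0,\dots,c_m$. A lattice $L\subset\mathbb Z^N$ is *primitive* if it consists of all the integral points of its span $V$.

A primitive lattice of rank $n$ defines the production set $\{Ch:h\in L\}$. If the columns of $G$ are a basis of $L$, this set is generated by the $(m+1)\times n$ activity analysis matrix $CG$. The leading example is the program

$$\max\ q\cdot x\quad\text{subject to}\quad Bx=b,\quad x\ge0,\quad x\text{ integral},$$

with $d$ equations. Here $V=\ker B$, and $C$ is the identity matrix with the additional row $q$.

**2.1 [Definition].** An $n$-dimensional subspace $V$ is *admissible* if

1. any $n$ rows of $C$ are linearly independent as forms on $V$, and
2. the only $x\in V$ with $Cx\ge0$ is $x=0$.

The first condition is general position, and the second makes the production set locally finite. Both are open conditions.

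For $h\in V$ let

$$K_h=\{x\in V: Cx\ge\min[0,Ch]\},$$

where the minimum is taken in each coordinate. Observe that $K_{-h}=K_h-h$.

**2.2 [Definition].** A non-zero $h\in L$ is a *weak neighbor* if no $z\in L$ satisfies $Cz>\min[0,Ch]$ in every coordinate. It is a *strong neighbor* if $K_h\cap L=\{0,h\}$. The numbers of weak and of strong neighbors are $\nu^+(L)$ and $\nu^-(L)$.

In the absence of ties, both notions agree with Scarf's neighbors of the origin. If ties are broken by his lexicographic rule, the number of neighbors lies between $\nu^-$ and $\nu^+$. We shall let $\nu$ be any function with $\nu^-\le\nu\le\nu^+$.

Now fix a compact set $\mathcal V$ of admissible subspaces. We assume that it has positive measure, and a boundary of measure zero, for the rotation invariant probability measure $\mu$ on the Grassmannian. Let $\mathcal L(H)$ be the set of primitive lattices of rank $n$ with span in $\mathcal V$ and determinant at most $H$. In the example this amounts to counting each system of equations once, up to row operations. A typical member of $\mathcal L(H)$ takes a number of bits proportional to $\log H$ to specify.

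**2.3 [Theorem].** *As $H\to\infty$,*

$$\frac1{|\mathcal L(H)|}\sum_{L\in\mathcal L(H)}\nu(L)=\begin{cases}O(1)&\text{if } m+1<2n,\\[2pt] (\kappa+o(1))\log H&\text{if } m+1\ge2n.\end{cases}$$

*In the second case $\kappa$ is positive, and*

$$\kappa=\frac{n-1}{n\,\zeta(n)\,\mu(\mathcal V)}\int_{\mathcal V}\int_{u\in V,\ |u|=1}\varphi(V,u)\,du\,d\mu(V),$$

*where $du$ is surface measure and $\varphi$ is the volume defined in 4.1.*

Throughout the paper the constants implied by $O$, $\ll$ and $\asymp$ may depend on $C$ and $\mathcal V$. The theorem makes no assertion about degenerate subspaces. Nor does it concern the different model in which the entries of $CG$ are drawn independently.

## III. Some Remarks on Lattices and Convex Bodies

We shall use the following standard consequences of Minkowski's second theorem. Let $\Lambda$ be a lattice of rank $k$ with successive minima $\lambda_1\le\dots\le\lambda_k$.

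- The product $\lambda_1\cdots\lambda_k$ is $\asymp\det\Lambda$.
- The ball of radius $\rho$ about the origin contains $\asymp\prod_i\max(1,\rho/\lambda_i)$ lattice points.
- There is a fundamental cell of diameter $\ll\lambda_k$. Hence a lattice-free ball in the span has radius $\ll\lambda_k$.
- If $\lambda_k\ll1$, a convex set $P$ of diameter $\ll1$ in the span contains $(\operatorname{vol}P+O(\lambda_k))/\det\Lambda$ lattice points.

General position enters through the observation that a constraint set cannot be thin.

**3.1 [Lemma].** *Let $a_0,\dots,a_m$ be forms of norm $O(1)$ on a Euclidean space of dimension $k\ge1$. Assume that no non-zero vector makes all of them non-negative, and that all of their $k\times k$ minors have absolute value at least $\theta>0$. Then every non-empty set $K=\{x:a_ix\ge b_i\text{ for all }i\}$ contains a ball of radius $\gg\theta^2\operatorname{diam}K$.*

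Let $r=\max_x\min_i(a_ix-b_i)$. A maximizing point is the center of a ball in $K$ of radius $\gg r$.

A basic optimal solution of the dual linear program gives weights $y_i\ge0$, at most $k+1$ of them positive, with

$$\sum y_i=1,\qquad \sum y_ia_i=0,\qquad \sum y_i(a_ix-b_i)=r\ \text{ for all }x.$$

Since any $k$ forms are independent, exactly $k+1$ weights are positive. By Cramer's rule they are proportional to minors, so each is $\gg\theta$. Each of the corresponding forms therefore varies over $K$ by $\ll r/\theta$. A second use of Cramer's rule gives $\operatorname{diam}K\ll r/\theta^2$, and the lemma follows.

By compactness the lemma applies, with $\theta\gg1$, to every $V\in\mathcal V$.

Given $L$, choose independent vectors attaining its first $n-1$ successive minima, and let $W$ be their span. Put $\Lambda=\Lambda(L)=W\cap\mathbb Z^N$, and let $u$ be a unit normal to $W$ in $V$. We write

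$$D=\det\Lambda,\qquad \lambda=\frac{\det L}{D},\qquad \varepsilon=\frac{\lambda_{n-1}(\Lambda)}{\lambda},\qquad M=\frac{\lambda^{n-1}}{D}.\tag{3.2}$$

The lattice $L$ is a union of *layers*. These are translates of $\Lambda$ lying in the hyperplanes $u\cdot x=j\lambda$, with $j$ integral. The lattices $\Lambda$ and $L$ share their first $n-1$ minima, so $\lambda\asymp\lambda_n(L)$. It follows that $\varepsilon\ll1$ and $M\gg1$.

**3.3 [Lemma].** *If $h$ is a weak neighbor then $\operatorname{diam}K_h\ll\lambda$. Consequently $\nu^+(L)\ll M$.*

The interior of $K_h$ is free of lattice points, so the first statement follows from 3.1. A ball of radius $O(\lambda)$ contains $\ll\lambda^n/\det L=M$ lattice points, and this gives the second.

## IV. The Neighbors of a Lattice with Widely Separated Layers

We must now determine what fraction of these $O(M)$ candidates are neighbors.

Let us say that a set $S$ of rows *bounds* a subspace $W$ if the only $x\in W$ with $c_ix\ge0$ for all $i\in S$ is $x=0$. We say that $S$ *splits* $W$ if both $S$ and its complement bound $W$. For a vector $h$ we write $S(h)=\{i:c_ih>0\}$.

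**4.1 [Definition].** Let $u$ be a unit vector in $V$, and let $W=V\cap u^\perp$. The *link* $P(V,u)$ is the set of $h\in V$ such that $u\cdot h=1$, no $c_ih$ is zero, and $S(h)$ splits $W$. Its $(n-1)$-dimensional volume is $\varphi(V,u)$.

The link is a union of open cells of the arrangement which the rows cut out on the hyperplane $u\cdot h=1$. It satisfies $P(V,-u)=-P(V,u)$.

**4.2 [Lemma].** *If $h\in P(V,u)$, every point $x$ of $K_h$ other than $0$ and $h$ satisfies $0<u\cdot x<1$.*

Let $S=S(h)$, which is not empty because it bounds $W$. The cone $\Gamma=\{x\in V:c_ix\ge0\text{ for }i\in S\}$ contains $K_h$ and meets $W$ only at the origin.

Suppose that $x\in\Gamma$ and $u\cdot x\le0$. Then $x-(u\cdot x)h$ lies in $\Gamma\cap W$, so $x=(u\cdot x)h$. Applying a row in $S$ gives $u\cdot x\ge0$, and hence $x=0$. The same argument, applied to $h-x$ and the negatives of the remaining rows, gives the other inequality.

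It follows from 4.2 and 3.1 that the vectors in a link have length $O(1)$. In particular $\varphi$ is bounded on $\mathcal V$.

For any subspace $W\subset\mathbb R^N$ of dimension $n-1$, consider the determinants of $n-1$ rows of $C$ in an orthonormal basis of $W$. Let $\theta=\theta(W)$ be the least of their absolute values, or $1$ if that is smaller. When $\theta=0$ we read $\min(1,\varepsilon/\theta^3)$ as $1$.

**4.3 [Theorem].** *For every primitive lattice $L$ with span $V\in\mathcal V$,*

$$\nu^\pm(L)=M\Big(2\varphi(V,u)+O\big(\min(1,\varepsilon/\theta^3)\big)\Big).$$

By 3.3 we may assume that $\varepsilon/\theta^3$ is smaller than any convenient constant. Let us change the scale so that $\lambda=1$. The lattice $\Lambda$ then has determinant $1/M$ and last minimum $\varepsilon$.

Let $h$ be a weak neighbor, and consider the section of $K_h$ by a hyperplane $u\cdot x=j$, with $j$ integral. No row vanishes on $W$, so a point interior to the section satisfies all of the inequalities strictly. Such a point cannot belong to $L$. A ball contained in the section therefore has radius $\ll\varepsilon$. Lemma 3.1, applied in $W$, now shows that

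$$\text{every such section has diameter at most }\eta=c\,\varepsilon/\theta^2,\tag{4.4}$$

where $c\ge1$ is a constant.

Since $h$ and $-h$ are neighbors together, we may suppose that $u\cdot h\ge0$. There are three cases.

*Case I.* $u\cdot h=0$. By 4.4 we have $|h|\le\eta$. There are $\ll M\eta^{n-1}\ll M\eta$ such vectors.

*Case II.* $u\cdot h\ge2$. By 3.1 and 3.3, the body $K_h$ has diameter $\asymp1$ and contains a ball of radius $\gg1$. Contract this ball toward $0$ or toward $h$ until its center lies on $u\cdot x=1$. The ratio of contraction is $\gg1$, and the contracted ball remains in $K_h$. This contradicts 4.4, so the case does not occur.

*Case III.* $u\cdot h=1$. We first set aside those $h$ for which $|c_ih|\le2\eta|c_i|$ for some $i$. The restriction of $c_i$ to $W$ has norm $\gg\theta$. These vectors therefore lie in $m+1$ slabs of width $\ll\eta/\theta$, within a bounded part of the layer. Their number is $\ll M(\eta/\theta+\varepsilon)\ll M\varepsilon/\theta^3$.

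For any other $h$, the body $K_h$ agrees with the cone $\Gamma$ of 4.2 within distance $2\eta$ of the origin. If $S(h)$ did not bound $W$, the section at level $0$ would contain a segment of length $2\eta$, contrary to 4.4. The same reasoning at the point $h$ shows that the complement of $S(h)$ bounds $W$. Thus $h$ belongs to the link.

Conversely, by 4.2, every lattice point in the link is a strong neighbor. The link is a disjoint union of boundedly many convex sets of bounded diameter, so it contains $M(\varphi+O(\varepsilon))$ lattice points. Their negatives account for the factor $2$, and the proof of 4.3 is complete.

## V. The Number of Rows Required for a Link

The number of rows has played no part so far. It enters only in deciding whether links exist.

**5.1 [Theorem].** *Let $V$ be admissible. If $m+1<2n$, every link is empty. If $m+1\ge2n$, then $\varphi(V,u)>0$ on a non-empty open set of directions $u$.*

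At least $n$ forms are needed to bound a space of dimension $n-1$. A splitting therefore requires $2n$ rows, and this is the first statement.

Now let $m+1\ge2n$. Take a vector $h\in V$ on which no row vanishes, and move it to $-h$ along a path on which no two rows vanish together. The cardinality of $S(h)$ changes by unit steps from some value $s$ to $m+1-s$. At some point it equals $\lfloor(m+1)/2\rfloor$. Let us fix such an $h$. Both $S=S(h)$ and its complement then contain at least $n$ rows.

By the second condition of 2.1, there are positive numbers $\pi_i$ with $\sum\pi_ic_i=0$ on $V$. Let $W$ be the kernel in $V$ of the form

$$\sum_{i\in S}\pi_ic_i=-\sum_{i\notin S}\pi_ic_i,$$

which is positive at $h$. If $x\in W$ and $c_ix\ge0$ for all $i\in S$, then all of these rows vanish at $x$. General position gives $x=0$. The same is true of the complement, so $S$ splits $W$.

Splitting is an open condition on $W$, and $S(h)$ is constant near $h$. The links in all nearby directions therefore have interior points, which proves 5.1.

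We shall also need to know that $\varphi$ is continuous at every pair $(V,u)$ with $\theta(W)>0$. Near such a pair the minors on $W$ keep their signs, and these signs determine which sets split $W$. The link consequently consists of the same cells. The cells are uniformly bounded, and their volumes vary continuously.

## VI. The Enumeration of the Layers

We shall enumerate the lattices $L$ by first choosing $\Lambda$. The following result is the one substantial fact which we quote. The count is due to [Schmidt, 1968], and the equidistribution is contained in Theorem 1.1 of [Horesh, Karasik, 2020].

**6.1 [Theorem].** *Let $1\le k<N$, and let $F$ be a continuous function of $k$-dimensional subspaces of $\mathbb R^N$, with mean value $\bar F$. The sum of $F$ over the spans of the primitive lattices of rank $k$ and determinant at most $T$ is $(\gamma_k\bar F+o(1))T^N$. Here*

$$\gamma_k=\frac1N\binom Nk\prod_{i=1}^k\frac{\omega_{N-i+1}}{\omega_i}\cdot\frac{\zeta(2)\cdots\zeta(k)}{\zeta(N-k+1)\cdots\zeta(N)},$$

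*and $\omega_i$ is the volume of the unit ball in $\mathbb R^i$.*

In particular $|\mathcal L(H)|\sim\gamma_n\mu(\mathcal V)H^N$. For the rest of this section we put $k=n-1$.

We first show that the lattices $\Lambda$ for which 4.3 gives a poor estimate are scarce.

**6.2 [Lemma].** *Let $T,y\ge1$. Consider the primitive lattices $\Lambda$ of rank $k$ with $T\le\det\Lambda<2T$. The number of them for which*

$$\lambda_k(\Lambda)>y^{1/2}T^{1/k}\qquad\text{or}\qquad\theta<y^{-1/12}$$

*is $\ll T^N\big(y^{-1/(12k)}+T^{-1/(2k)}\big)$.*

Let us classify the lattices by the powers of two $\ell_i$ for which $\ell_i\le\lambda_i<2\ell_i$. Then $\prod\ell_i\asymp T$. Put $\Omega=\prod_{i<j}\ell_j/\ell_i$.

There are $\ll T^N$ integral $k$-tuples $(v_1,\dots,v_k)$ with $|v_i|\ll\ell_i$. Each lattice in the class contains $\gg\Omega$ independent tuples of this kind. To obtain them, begin with vectors attaining the minima, and add to $v_j$ multiples of the earlier $v_i$ with coefficients at most $\ell_j/\ell_i$. A tuple determines its primitive lattice, so the class has $\ll T^N/\Omega$ members.

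Since $\Omega\ge\ell_k/\ell_1$, the sum of $\Omega^{-1/2}$ over all classes is bounded. Moreover

$$\Omega^{-1/2}\ll(T^{1/k}/\ell_k)^{1/2}\qquad\text{and}\qquad\Omega^{-1/2}\ll(\ell_1/T^{1/k})^{1/2}.\tag{6.3}$$

The first of these inequalities shows that $\ll T^Ny^{-1/4}$ lattices have $\lambda_k>y^{1/2}T^{1/k}$.

Now suppose that $\theta<y^{-1/12}$, and write $\sigma=y^{-1/(12k)}$. For some submatrix $C'$ of $k$ rows, each of our tuples satisfies

$$|\det(C'v_1,\dots,C'v_k)|\ll\sigma^k\ell_1\cdots\ell_k.$$

Hence some $C'v_i$ lies within $O(\sigma\ell_i)$ of the span of its predecessors. The matrix $C'$ has rank $k$. Once the earlier vectors are given, $v_i$ is therefore confined to a slab of width $\ll\sigma\ell_i$. This leaves $\ll\ell_i^N(\sigma+1/\ell_i)$ choices for it.

The class thus contains $\ll T^N(\sigma+1/\ell_1)/\Omega$ such lattices. We sum over the classes, using the second inequality of 6.3 and $\ell_1\ge1$. The result is $\ll T^N(\sigma+T^{-1/(2k)})$, as required.

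Let us turn to the proof of Theorem 2.3. Given $\Lambda$, with span $W$ and determinant $D$, let $\Lambda'$ be the orthogonal projection of $\mathbb Z^N$ on $W^\perp$. This lattice has rank $d+1$ and determinant $1/D$, and all of its minima are at most $1$. For $\rho\gg1$ it therefore has $\ll D\rho^{d+1}$ points of length at most $\rho$.

The primitive lattices $L$ of rank $n$ containing $\Lambda$ correspond to the pairs $\pm w$ of primitive vectors of $\Lambda'$. Under this correspondence

$$V=W+\mathbb Rw,\qquad u=w/|w|,\qquad\lambda=|w|,\qquad\det L=D|w|.$$

We define $M$ and $\varepsilon$ by 3.2 for every pair $(\Lambda,w)$, whether or not $\Lambda=\Lambda(L)$.

Put $D_*=H^{(n-1)/n}$. If $L\in\mathcal L(H)$ and $\Lambda=\Lambda(L)$, then $(\det L)^{n-1}/D^n=M\gg1$, so that $D\ll D_*$.

**6.4 [Lemma].** *The sum of $M\min(1,\varepsilon/\theta^3)$, over all pairs $(\Lambda,w)$ with $D\ll D_*$ and $|w|\le H/D$, is $O(H^N)$.*

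For fixed $\Lambda$ the summand is a non-decreasing function of $|w|$. There are $\ll D(H/D)^{d+1}$ vectors $w$, so their contribution is

$$\ll\Big(\frac HD\Big)^N\min\Big(1,\frac{\lambda_k(\Lambda)\,D}{H\theta^3}\Big).$$

Consider the range $T\le D<2T$, and put $y=\max(1,D_*/T)$. If $\Lambda$ is not one of the exceptions in 6.2, the minimum is $\ll y^{3/4}T^{n/(n-1)}/H\ll y^{-1/4}$. The whole range therefore contributes

$$\ll H^N\big(y^{-1/(12k)}+T^{-1/(2k)}\big).$$

As $T$ runs over the powers of two up to $O(D_*)$, each of the two terms in parentheses has a bounded sum. This proves 6.4.

If $m+1<2n$, then $\varphi=0$ by 5.1. Theorem 4.3 and Lemma 6.4 give $\sum\nu(L)\ll H^N$, which is the first half of Theorem 2.3.

For the second half, let $f(W,u)$ equal $\varphi(V,u)$ when $V=W+\mathbb Ru$ is in $\mathcal V$, and zero otherwise. We claim that

$$\sum_{L\in\mathcal L(H)}\nu(L)=\sum_{\Lambda:\,D\le D_*}\frac1D\sum_{\substack{w\text{ primitive}\\|w|\le H/D}}f(W,u)\,|w|^{n-1}+O(H^N).\tag{6.5}$$

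Each $L$ gives the two pairs $(\Lambda(L),\pm w)$, and these account for the term $2\varphi M$ in 4.3. The pairs with $D_*<D\ll D_*$ contribute $O(H^N)$.

Conversely, if a pair on the right has $\varepsilon<1$, every vector of $L$ outside $\Lambda$ is longer than $\lambda_k(\Lambda)$. In that case $\Lambda=\Lambda(L)$. The pairs with $\varepsilon\ge1$ contribute $O(H^N)$ by 6.4, and 6.5 follows.

The function $f$ is bounded, and by Section V it is continuous outside a closed set of measure zero. It may therefore be enclosed between continuous functions whose integrals are arbitrarily close. It is enough to evaluate the double sum in 6.5 for continuous $f$.

We claim that, uniformly in $\Lambda$, as $\rho\to\infty$,

$$\sum_{\substack{w\text{ primitive}\\|w|\le\rho}}f(W,u)\,|w|^{n-1}=\frac{D\rho^N}{N\zeta(d+1)}\big(F(W)+o(1)\big),\tag{6.6}$$

where $F(W)$ is the integral of $f(W,\cdot)$ over the unit sphere of $W^\perp$.

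The lattice $\Lambda'$ has a cell of bounded diameter. For each fixed integer $j$, the sum over all points of $j\Lambda'$ is consequently a Riemann sum which converges uniformly. By inclusion and exclusion we remove the vectors divisible by a prime not exceeding $p$. This produces a factor which tends to $1/\zeta(d+1)$ as $p\to\infty$.

The imprimitive vectors which remain number at most $\sum\rho/|w|$, the sum being over primitive $w$ with $|w|\le\rho/p$. For $\lambda_2(\Lambda')\le s\le\rho$, the ball of radius $s$ contains $\ll D\rho^{d+1}(s/\rho)^2$ points. Summing over dyadic values of $s$, we find that the vectors with $|w|\ge\lambda_2(\Lambda')$ contribute $\ll D\rho^{d+1}/p$. There is at most one pair of shorter primitive vectors, and it contributes $\ll\rho/\lambda_1(\Lambda')\ll D\rho$. Each remaining vector has weight $O(\rho^{n-1})$, so 6.6 follows on letting $\rho$, and then $p$, tend to infinity.

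In 6.5 we have $\rho=H/D\ge H^{1/n}$, so 6.6 applies. Theorem 6.1 and partial summation give

$$\sum_{D\le D_*}D^{-N}F(W)=\big(N\gamma_{n-1}\bar F+o(1)\big)\log D_*.$$

Let $I$ be the double integral in the statement of 2.3. The invariant measure on pairs $(W,u)$ may be integrated by choosing either $W$ or $V$ first. Thus, for our original $f$,

$$\bar F=\frac{(d+1)\,\omega_{d+1}}{n\,\omega_n}\,I.$$

The formula in 6.1 gives

$$\frac{\gamma_{n-1}}{\gamma_n}=\frac{n\,\omega_n\,\zeta(d+1)}{(d+1)\,\omega_{d+1}\,\zeta(n)}.$$

Combining these relations, we obtain

$$\sum_{L\in\mathcal L(H)}\nu(L)=\Big(\frac{\gamma_nI}{\zeta(n)}+o(1)\Big)H^N\log D_*.$$

We divide by $|\mathcal L(H)|$ and recall that $\log D_*=\frac{n-1}{n}\log H$. Since $I>0$ by 5.1, the proof of Theorem 2.3 is complete.

As an example, let us compute $\kappa$ for Scarf's case of two activities and four rows. The kernels of the rows divide the lines through the origin of $V$ into four arcs. On two opposite arcs the signs of the rows divide two against two. Let these be the arcs of angles $(\alpha_1,\alpha_2)$ and $(\alpha_3,\alpha_4)$, where $\alpha_1<\alpha_2<\alpha_3<\alpha_4<\alpha_1+\pi$.

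The set $S(h)$ splits $W$ precisely when $h$ lies in one of these arcs and $W$ in the other. Allowing for the two signs of $u$, we find

$$\int\varphi\,du=4\int_{\alpha_1}^{\alpha_2}\!\!\int_{\alpha_3}^{\alpha_4}\frac{d\beta\,d\alpha}{\sin^2(\beta-\alpha)}=4\log\chi,\qquad\chi=\frac{\sin(\alpha_3-\alpha_1)\sin(\alpha_4-\alpha_2)}{\sin(\alpha_3-\alpha_2)\sin(\alpha_4-\alpha_1)}.$$

Thus $\kappa$ is $12/\pi^2$ times the mean logarithm of a cross-ratio of the four rows.

## VII. The Application to Test Sets and Toric Ideals

Let us return to $d$ equations $Bx=b$ in $N\ge d+2$ non-negative integral variables. The solutions for a given $b$ form a *fiber*.

A *Markov basis* is a set of vectors of $L$ which, used with either sign, connects every fiber. Its least size is the number of minimal generators of the toric ideal of $B$ [Diaconis, Sturmfels, 1998].

A *test set* for the objective $q$, with ties broken lexicographically, is a set of improving vectors containing a feasible move from every non-optimal point of every fiber. Such sets are the Gröbner bases of integer programming [Thomas, 1995].

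For Markov bases we take $C$ to be the identity. Then $\ker B$ is admissible if, for example, $B$ is positive and has no zero maximal minor. For test sets we adjoin the row $q$ to $C$. It is then enough to require in addition that $B$, with $q$ adjoined, have no zero maximal minor.

**7.1 [Theorem].** *Let $\mathcal V$ be as in Section II for the relevant matrix $C$, and let $\kappa$ be the corresponding constant. As $H\to\infty$, the following hold for means over $\mathcal L(H)$.*

1. *The mean least size of a Markov basis is bounded if $N>2d$. It is asymptotic to $\frac\kappa2\log H$ if $N\le2d$.*
2. *The mean least size of a test set is bounded if $N>2d+1$. It is asymptotic to $\frac\kappa2\log H$ if $N\le2d+1$.*

The numbers of rows are $N$ and $N+1$ respectively, and $n=N-d$. It is therefore enough to see that each size lies between $\nu^-/2$ and $\nu^+/2$. This relation is familiar (compare [Peeva, Sturmfels, 1998]), and we give the argument in order to allow for ties. Write $h^-=-\min[0,h]$.

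Consider first Markov bases. If $h$ is a strong neighbor, the fiber of $h^-$ consists of $h^-$ and $h^-+h$. Every Markov basis must therefore contain $h$ or $-h$.

On the other hand, the weak neighbors connect every fiber. We argue by induction on a positive linear form which is constant on fibers. If two points of a fiber have a positive coordinate in common, we subtract a unit vector from both and use the induction. Otherwise they are $h^-$ and $h^-+h$. If $h$ is not a weak neighbor, the fiber contains a strictly positive point, which has a positive coordinate in common with each of them.

Now consider test sets. If $h$ is an improving strong neighbor, it is the only feasible improvement from $h^-$. It therefore belongs to every test set.

For the upper bound, take each minimal non-optimal point $x$, and let $h$ lead from $x$ to the optimum of its fiber. These vectors form a test set. By minimality $x$ and $x+h$ have disjoint supports, so $x=h^-$, and admissibility gives $x\ne0$. If $h$ were not a weak neighbor, some $z\in L$ would satisfy $q\cdot z>0$ and $x+z>0$. The move $z$ would remain feasible after a positive coordinate of $x$ was lowered by one. This contradicts minimality, and proves 7.1.

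When $N=2d+1$ the two statements differ. A bounded number of moves suffices, on average, to connect the fibers, but not to optimize over them.

For $d=1$ the first statement concerns monomial curves. These have at most three minimal relations when $N=3$ [Herzog, 1970], and may have arbitrarily many when $N\ge4$ [Bresinsky, 1975].

## VIII. The Average Number of Primitive Sets

Scarf's algorithm based on Sperner's Lemma uses the primitive sets themselves, and not only the neighbors. It is natural to ask whether these are also few on average. We shall see that they need not be. We count primitive sets up to translation, with slack vectors allowed and ties broken lexicographically.

**8.1 [Theorem].** *Let $n\ge3$ and $N=m+1\ge2n+2$, let $C$ be the identity, and put $k=\min(\lfloor N/2\rfloor,2^{n-1})$, so that $k>n$. There is a set $\mathcal V$, as in Section II, for which the mean number of primitive sets over $\mathcal L(H)$ is $\gg H^{(k-n)/(n-1)}$.*

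Let us call a system of inequalities $y_t\cdot(x-p_t)\ge0$ *tight* if it defines a polytope whose only lattice points are the $p_t$, and each $p_t$ satisfies all of the other inequalities strictly. In $\mathbb R^e$ there are tight systems of every size from $e+1$ to $2^e$. For $e=1$ we take the unit interval.

Given a tight system in $\mathbb R^{e-1}$, place its points at height $x_e=0$ and add $Jx_e$ to each inequality, with $J$ large and generic. The resulting cone contains no lattice points of negative height. We may close it in either of two ways.

- We place a second tight system at height $1$, and add $J(1-x_e)$ to its inequalities.
- We let $p'$ maximize a generic form $y'$ among the lattice points of the cone at height $1$. We then adjoin the single inequality $y'\cdot(x-p')+J'(1-x_e)\ge0$, with $J'$ much larger than $J$.

By induction, the first construction gives the sizes from $2e$ to $2^e$, and the second those from $e+1$ to $2^{e-1}+1$. Together they cover the stated range.

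Take a tight system of size $k$ in $\mathbb R^{n-1}$. Let $A_0$ be an $N\times n$ matrix whose rows include $(y_t,1)$ and $(y_t,-1)$ for each $t$. For a small fixed $\delta$, and any matrix $A$ sufficiently near $A_0$, consider a set

$$Q=\{(p_t,\xi_t):t=1,\dots,k\},\qquad|\xi_t|\le\delta.$$

The two rows of $A$ with index $t$ are minimized over $Q$ only at its $t$-th point.

Suppose that $(x,\xi)$, with $x$ integral, satisfies $A(x,\xi)\ge\min AQ$. Eliminating $\xi$ from each pair of rows gives a small perturbation of the tight system. Hence $x=p_t$ for some $t$. The two rows with that index then force $\xi=\xi_t$. Thus the points of $Q$ are the only solutions.

Let us perturb $A_0$ so that it is rational and its column space is admissible. We then rescale it so that its last column $v$ is a primitive integral vector. Let $\mathcal V$ be a small closed ball about the column space.

For large $R$, consider the integral matrices whose last column is $v$ and whose other columns, divided by $R$, lie in a small fixed neighborhood of those of $A_0$. Since $N>n$, the usual sieve shows that a positive proportion of them generate primitive lattices. Each of these lattices has the form

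$$L=RA\,(\mathbb Z^{n-1}\times R^{-1}\mathbb Z),$$

with $A$ near $A_0$. Its determinant is $\asymp R^{n-1}$. It has $\ll R$ points of length $O(R)$, and so arises from $\ll R^{n-1}$ matrices. Taking $R$ to be a small multiple of $H^{1/(n-1)}$, we obtain $\gg R^{(N-1)(n-1)}\asymp H^{N-1}$ members of $\mathcal L(H)$.

For each of them there are $\gg R^{k-1}$ inequivalent sets $Q$, obtained by taking $\xi_1=0$ and $\xi_t\in R^{-1}\mathbb Z$. However ties are broken, no lattice point exceeds the minimum of $Q$ in every coordinate. We lower the coordinates of this minimum one at a time, as in Section III of [Scarf, 1979], until a primitive set is reached. The points of $Q$ remain on the boundary of the orthant, so they belong to this primitive set.

A primitive set has a bounded number of subsets. Each of our lattices therefore has $\gg R^{k-1}$ primitive sets. The mean is $\gg R^{k-1}/H$, which proves 8.1.

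With three activities and eight rows, for example, the mean number of primitive sets can be $\gg\sqrt H$, while the mean number of neighbors is asymptotic to $\kappa\log H$. Theorem 8.1 is only a lower bound. We have not determined the true order, or whether the mean number of primitive sets is bounded throughout the range $m+1<2n$.
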